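# Edges and the White-Noise Model for Emission Tomography

Claude

*Autonomous unpublished manuscript*

*Abstract*—Methods for inverting the Radon transform are usually analyzed in Gaussian white noise and then applied to photon counts. We ask whether the two kinds of data are asymptotically equivalent, in Le Cam's sense, when the image has edges. We assume a known positive background rate and use the square-root form of the Gaussian model. In the plane, we prove equivalence for piecewise Lipschitz images that have no thin parts and whose edges have bounded length and are uniformly nowhere flat. For the indicator of a star-shaped region with $C^2$ boundary, equivalence holds on some $C^2$ neighborhood if and only if the curvature never vanishes. For line integrals in three dimensions, curvature is not enough. For indicators of bodies in a small $C^m$ neighborhood of a smooth, positively curved body, the Le Cam distance tends to zero if $m>3$ and to its largest possible value if $2\le m<3$.

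*Index Terms*—Radon transform, positron emission tomography, edges, white noise, asymptotic equivalence.

## I. INTRODUCTION

Positron emission tomography (PET) recovers an image $f$ from photon counts whose expected values are integrals of $f$ along lines. Much of the theory of this problem is carried out in a different model. Let $A$ denote integration over lines in $\mathbb R^d$. This is the Radon transform when $d=2$ and the X-ray transform when $d=3$. Up to a constant factor,

$$(1)\quad \widehat{A^*Af}(\xi)=|\xi|^{-1}\widehat f(\xi),$$

and one supposes that the data are

$$(2)\quad Y=Af+\sigma W,$$

where $W$ is white noise. Donoho's wavelet-vaguelette method [9] and the curvelet method of Candès and Donoho [7] are analyzed under (2). Lee and Lucier [16] use (2) to derive a shrinkage parameter from two Besov parameters of $f$, and they finish by applying their algorithm to PET measurements.

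In this paper we examine that last step. We model PET data as

$$(3)\quad \text{a Poisson process } N \text{ with intensity } n\lambda_f,\qquad \lambda_f=b+Af,$$

on the space of lines. Here $n$ is the exposure and $b>0$ is a known constant background rate. Since the variance of a count equals its mean, the Gaussian counterpart of (3) is the variance-stabilized form of (2),

$$(4)\quad Y=2\sqrt{\lambda_f}+n^{-1/2}W.$$

The two models are *asymptotically equivalent* on a class of images if data from either one can be converted into data from the other, without knowledge of $f$, with an error in total variation that tends to zero uniformly on the class. Every asymptotic statement about risks for uniformly bounded losses then passes from one model to the other.

Images with edges are a borderline case. For their phantom, Lee and Lucier estimate that $f\in B^\beta_{p,p}$ with $\beta\approx0.7745$ and $p\approx1.3189$, so $\beta p\approx1$. A bounded function in this space has $\beta p/2$ derivatives in $L^2$. By (1), $Af$ then has about one derivative on the two-dimensional space of lines. Half the dimension is exactly the smoothness at which equivalence breaks down in related problems [6], [20].

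We show that the answer depends on the geometry of the edges, which these two Besov parameters do not record.

- In the plane, equivalence holds for piecewise Lipschitz images that have no thin parts and whose edges have bounded length and are uniformly nowhere flat (Theorem 1). Corners, crossings, and vanishing contrast are allowed.
- For indicators of star-shaped planar regions and an integer $m\ge2$, equivalence holds on some $C^m$ neighborhood of a given region if and only if its boundary has no point that is flat to order $m$ (Theorem 2). Thus it holds near an ellipse and fails in every $C^2$ neighborhood of a region with an inflection point.
- In space, consider indicators of bodies in a small $C^m$ neighborhood of a smooth, positively curved body. Equivalence holds if $m>3$ (Theorem 3). If $2\le m<3$, there is a decision problem that can be solved from (3) with probability tending to one, but from (4) only with probability tending to zero (Theorem 4).

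Informally, the number 3 arises as follows. The sharpness of an edge is visible in the data down to widths near $n^{-1/2}$, while its slope can be estimated to within about $n^{-(m-1)/(2m+2)}$. In space, equivalence requires the square of the second quantity to be smaller than the first.

Asymptotic equivalence for count data was developed in one dimension. Nussbaum [18] proved it for densities with Hölder smoothness above $1/2$, and Brown and Zhang [6] showed that it fails at $1/2$. Brown, Carter, Low, and Zhang [5] gave explicit transformations for Poisson processes. Ray and Schmidt-Hieber [19] found the order of the distance and noted that higher dimensions require other methods. Reiß [20] treated multivariate Gaussian regression above half the dimension.

In tomography, Johnstone and Silverman [12] obtained minimax rates for smooth images directly from a count model. More recently, Gomez, Swanson, and Tamasan [10] proved a central limit theorem for transmission data, and Spitzer et al. [21] studied Gaussian surrogates in Poisson reconstruction. We know of no earlier equivalence theorem for the tomography of images with edges.

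## II. PRELIMINARIES

Throughout, $d$ is 2 or 3, and images are bounded, nonnegative, and supported in the unit ball. Let $X$ be the set of lines that meet this ball, let $\mu$ be the motion-invariant measure normalized by $\mu(X)=1$, and let $\|\cdot\|$ be the norm of $L^2(X,\mu)$. Positive constants $c$ and $C$ may depend on $b$ and on the image class, but not on $n$ or on the image. We write $x^+=\max(x,0)$.

For bounded $g$ supported in the unit ball, (1) takes the form [17]

$$(5)\quad \|Ag\|^2=c_d\int|\xi|^{-1}|\widehat g(\xi)|^2\,d\xi=c_d'\iint\frac{g(x)g(y)}{|x-y|^{d-1}}\,dx\,dy.$$

For other compactly supported $g$, the first equality becomes $\le$.

Suppose that $|g|\le1$ and that $g$ is supported within distance $w$ of a piece of Lipschitz hypersurface of diameter $L\ge w$. A ball of radius $r$ meets this layer in measure at most $C\min(r^d,wr^{d-1})$. Summing over dyadic $r$ gives, for $x$ in the layer,

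$$(6)\quad \int\frac{|g(y)|\,dy}{|x-y|^{d-1}}\le Cw\log\frac{2L}{w},\qquad \|Ag\|^2\le Cw^2L^{d-1}\log\frac{2L}{w}.$$

For a function $0<\gamma<1$ on the unit sphere, let $B_\gamma=\{r\omega:0\le r\le\gamma(\omega)\}$. We define

$$\mathcal B(\gamma_0,m,\delta)=\{1_{B_\gamma}:0<\gamma<1,\ \|\gamma-\gamma_0\|_{C^m}\le\delta\},$$

where $C^m$ is the Hölder space if $m$ is not an integer.

We shall also perturb boundaries as graphs over a tangent plane. By the implicit function theorem, a small $C^m$ perturbation of such a graph is a small $C^m$ perturbation of $\gamma_0$, provided that $m$ is an integer or $\gamma_0$ is $C^\infty$.

## III. NOISE MODELS

In this section we collect what we need from the comparison of experiments [14]. Total variation is normalized to lie in $[0,1]$. The *Le Cam distance* $\Delta$ between $(P_\theta)$ and $(Q_\theta)$ is the larger of

$$\inf_K\sup_\theta\|KP_\theta-Q_\theta\|_{TV}\quad\text{and}\quad\inf_K\sup_\theta\|KQ_\theta-P_\theta\|_{TV},$$

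where $K$ ranges over Markov kernels. We denote (3) and (4) by $\mathcal P_n$ and $\mathcal G_n$. Their distance on a class $\mathcal F$ of images or intensities is $\Delta_n(\mathcal F)$. We use four standard facts.

1. Replacing $\lambda$ by $\lambda'$ changes the law of the data in either model by at most $\sqrt n\|\sqrt\lambda-\sqrt{\lambda'}\|$ in total variation.
2. $\mathcal P_{2n}$ is equivalent to $\mathcal P_n\otimes\mathcal P_n$, and likewise for $\mathcal G$. Adjoining a common independent factor does not increase $\Delta$.
3. If two experiments have densities $L_\theta$ and $L'_\theta$ with respect to two probability measures, then $\Delta\le\frac12\sup_\theta E|L_\theta-L'_\theta|$ for any coupling of those measures.
4. Suppose that an experiment $\mathcal E$ selects one of countably many parameter sets $\Theta_i$, and that the selected set misses the true parameter with probability at most $\epsilon$. If $\Delta(\mathcal E',\mathcal E'')\le\delta$ on each $\Theta_i$, then $\Delta(\mathcal E\otimes\mathcal E',\mathcal E\otimes\mathcal E'')\le\delta+\epsilon$.

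The next lemma combines Nussbaum's sample splitting [18] with estimation on a net (cf. [3]).

**Lemma 1.** *Let $\mathcal F$ be a uniformly bounded class of images. Suppose it has an $\epsilon$-net of at most $e^{n\epsilon^2}$ members for the distance $\|A(f-f')\|$. Then*

$$\Delta_n(\mathcal F)\le2\sup_{f_1\in\mathcal F}\Delta_{n/2}\big(\{f\in\mathcal F:\|A(f-f_1)\|\le C\epsilon\}\big)+2e^{-n\epsilon^2}.$$

*Proof.* Work at exposure $n/2$. Set $g=\lambda_f$ and $D=2N/n$ in the Poisson model, and $g=2\sqrt{\lambda_f}$ and $D=Y$ in the Gaussian model. Choose the net point $g_i$ that minimizes $\|g_i\|^2-2\int g_i\,dD$.

Let $g_0$ be a net point nearest to $g$. If $\|g_i-g_0\|\ge4\|g_0-g\|$ and $g_i$ is chosen, then

$$2\int(g_i-g_0)(dD-g\,d\mu)\ge\tfrac12\|g_i-g_0\|^2.$$

By Bernstein's inequality or the Gaussian tail bound, this has probability at most $\exp(-cn\|g_i-g_0\|^2)$. A union bound shows that, in either model, the chosen point is within $C\epsilon$ of the truth except with probability $e^{-n\epsilon^2}$. Now apply Fact 4 twice, passing from $\mathcal P\otimes\mathcal P$ to $\mathcal P\otimes\mathcal G$ to $\mathcal G\otimes\mathcal G$. ∎

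## IV. ERROR ESTIMATES

Both of our equivalence theorems use the following bound, which makes no use of the geometry of $X$.

**Lemma 2.** *Let $\Lambda$ be a set of intensities with values in $[b,B]$, and let $\lambda_*\in\Lambda$. Let $\varphi=(\varphi_i)$ be a finite family of measurable functions with $\sum_i\varphi_i^2\le1$. Suppose that each $\lambda\in\Lambda$ can be written as*

$$\lambda=\lambda_*+\sum_iv_i\varphi_i+r,\qquad |v|+\sqrt n\,\|r\|\le\eta,$$

*where $|v|$ is the Euclidean norm. Then $\Delta_n(\Lambda)\le C\eta\log^{5/2}n$ for $n\ge2$, with $C$ depending only on $b$ and $B$.*

We transport a Poisson vector to a Gaussian vector along a velocity field given by a conditional expectation. This device comes from work on Wasserstein distances [15], [4]. We apply it to likelihood ratios, treating coordinates in order of scale, as is done by other means in [5] and [20].

*Proof.* We may assume that $\eta\le\min(1,b/4)$. Write $v(\ell)=v\cdot\varphi(\ell)$, so that $|v(\ell)|\le|v|$. By Fact 1, discarding $r$ costs $C\eta$. Let $D_n$ be the Le Cam distance on $\{\lambda_*+v:|v|\le\eta\}$. Fact 1 also gives $D_n\le C\eta$ for $n\le2$. It therefore suffices to prove that

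$$(7)\quad D_{2n}\le D_n+C\eta T^{3/2},\qquad T=3\log(2n),\quad n>1.$$

By Fact 2, (7) follows from $\Delta(\mathcal P_n\otimes\mathcal P_n,\mathcal P_n\otimes\mathcal G_n)\le C\eta T^{3/2}$.

*Scales.* After a rotation of coordinates, the $\varphi_i$ are orthogonal in $L^2(\mu)$. Put

$$\|\cdot\|_n=\sqrt n\,\|\cdot\|,\qquad n_i=\|\varphi_i\|_n^2\le n,\qquad J=\lceil\log_2n\rceil,\qquad\tau_j=2^{J-j}.$$

Let $P_j$ retain the coordinates with $n_i>\tau_j$, so that $P_0=0$. For $1\le j\le J$ and $0\le t\le1$, set $Q_j=P_j-P_{j-1}$ and $P_{j,t}=P_{j-1}+tQ_j$. Then

$$(8)\quad \tau_j|P_jh|^2\le\|h\|_n^2,\qquad\|Q_jh\|_n^2\le2\tau_j|Q_jh|^2,\qquad\|h-P_Jh\|_n\le|h|.$$

*A preliminary estimate.* From the first Poisson sample we choose $v_0$, with $|v_0|\le\eta$, such that $h=v-v_0$ satisfies

$$(9)\quad \big\|\big(|P_jh(\cdot)|-2T\tau_j^{-1/2}\big)^+\big\|_n\le2,\qquad1\le j\le J,$$

except with probability $C\eta$. If $\eta\le n^{-1/2}$, take $v_0=0$. Otherwise define

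$$K_j(\ell,\ell')=\sum_{n_i>\tau_j}\frac{\varphi_i(\ell)\varphi_i(\ell')}{n_i},\qquad\tilde v_j(\ell)=\int K_j(\ell,\cdot)\,(dN-n\lambda_*d\mu).$$

The mean of $\tilde v_j$ is $P_jv$. The function $\sqrt{\tau_j}K_j(\ell,\cdot)$ has supremum norm and $\|\cdot\|_n$ norm at most 1. The Poisson exponential formula therefore gives

$$E\exp\big(\pm\sqrt{\tau_j}(\tilde v_j-P_jv)(\ell)\big)\le e^{2B}.$$

Consequently

$$S(v')=\sum_j\big\|\big(|\tilde v_j-P_jv'(\cdot)|-T\tau_j^{-1/2}\big)^+\big\|_n^2$$

satisfies $ES(v)\le CJne^{-T}\le C/n$. Let $v_0$ be the first point of a fixed dense sequence in the ball with $S(v_0)<1$, or $0$ if there is none. Since $S$ is continuous, (9) holds whenever $S(v)<1$. The exceptional probability is at most $C/n\le C\eta$.

By Fact 4 we may now fix $v_0$ and assume (9). From (8) and (9),

$$(10)\quad \|Q_jh(\cdot)\,P_{j,t}h(\cdot)\|_n\le CT|Q_jh|,\qquad\sum_j|Q_jh|\le2\eta\sqrt J.$$

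As functions, $(P_Jh)^2=2\sum_jQ_jh\,P_{j,1/2}h$, so $\|(P_Jh)^2\|_n\le C\eta T^{3/2}$.

Let $V$ be the range of $P_J$, and put

$$\lambda_0=\lambda_*+v_0,\qquad\nu=n\lambda_0\mu,\qquad\Phi=P_J\varphi/\lambda_0,\qquad u_h=h\cdot\Phi.$$

By Fact 1, at a cost of $C\eta T^{3/2}$, we may replace $h$ by $P_Jh\in V$, the Poisson intensity by $\lambda_0e^{u_h}$, and the Gaussian drift by $\sqrt{\lambda_0}(2+u_h)$.

*Interpolation.* Let $\Sigma=\int\Phi\Phi^{\mathsf T}d\nu$ and $C_s=I+s\Sigma$ on $V$. For $0\le s\le1$ define

$$X_s=\int\Phi\,\big(dN_s-(1-s)d\nu\big)+Z_s,$$

where $N_s$ is Poisson with intensity measure $(1-s)\nu$ and $Z_s\sim N(0,C_s)$ is independent of it. Let $\mathcal E_s$ be the experiment with densities $\exp(h\cdot X_s-\psi_s(h))$, where

$$\psi_s(h)=(1-s)\int(e^{u_h}-1-u_h)\,d\nu+\tfrac12h^{\mathsf T}C_sh.$$

At $s=0$ and $s=1$, these are the Poisson and Gaussian likelihood ratios multiplied by an independent factor $\exp(h\cdot Z-|h|^2/2)$, with $Z$ standard normal. By Fact 3 this factor costs at most $|h|$. It remains to compare $\mathcal E_0$ with $\mathcal E_1$.

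For $a\in V$ put

$$\zeta(a)=a^{\mathsf T}C_s^{-1}Z_s,\qquad R(a)=\exp\big(\zeta(a)-\tfrac12a^{\mathsf T}C_s^{-1}a\big)-1-\zeta(a).$$

For $F\in C_c^\infty(V)$ we have $\frac d{ds}EF(X_s)=-\int H(\Phi)\,d\nu$, where

$$H(a)=E\big[F(X_s+a)-F(X_s)-a\cdot\nabla F(X_s)-\tfrac12a^{\mathsf T}\nabla^2F(X_s)a\big].$$

Gaussian translation and integration by parts give $\nabla H(a)=E[\nabla F(X_s)R(a)]$. We integrate this gradient from $0$ to $\Phi$ along the polygon $P_{j,t}\Phi$ and obtain

$$\frac d{ds}EF(X_s)=E[\nabla F(X_s)\cdot\xi_s],\qquad\xi_s=-\sum_j\int_0^1\!\!\int Q_j\Phi\;R(P_{j,t}\Phi)\,d\nu\,dt.$$

Thus the laws of $X_s$ form a weakly continuous solution of the continuity equation with velocity $E[\xi_s\mid X_s=x]$. This velocity is square integrable over $s$ and the law of $X_s$.

Under these conditions the superposition principle [1, Theorem 8.2.1] provides a random absolutely continuous path that has these marginals and follows this velocity. We differentiate $\exp(h\cdot X_s-\psi_s(h))$ along the path and use Fact 3 and Jensen's inequality. This gives

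$$(11)\quad \Delta(\mathcal E_0,\mathcal E_1)\le\sup_h\int_0^1E_h\,|h\cdot\xi_s-\partial_s\psi_s(h)|\,ds,$$

where $E_h$ denotes expectation weighted by $\exp(h\cdot X_s-\psi_s(h))$.

*The variance.* Fix $j$ and $t$. Under $E_h$, the field $\zeta(P_{j,t}\Phi(\ell))$ is Gaussian, with bounded mean $a=u_{P_{j,t}h}$ and covariance

$$k(\ell,\ell')=(P_{j,t}\Phi(\ell))^{\mathsf T}C_s^{-1}P_{j,t}\Phi(\ell').$$

The mean of $R(P_{j,t}\Phi)$ is $e^a-1-a$. Integrating along the polygon, we find that

$$E_h[h\cdot\xi_s]=-\int\big(e^{u_h}-1-u_h-\tfrac12u_h^2\big)\,d\nu=\partial_s\psi_s(h).$$

Hence the integrand in (11) is at most the standard deviation of $h\cdot\xi_s$.

By (8), for $g\in V$ we have

$$g^{\mathsf T}C_sg\ge c(1+s\tau_j)|P_jg|^2\quad\text{and}\quad g^{\mathsf T}C_sg\ge cs\|P_{j,t}g\|_n^2.$$

The first inequality gives $k(\ell,\ell)\le C/(1+s\tau_j)$. The second shows that $k$ has operator norm at most $C/s$ on $L^2(\nu)$. Since $k$ is positive semidefinite,

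$$\int k(\ell,\ell')^2\,d\nu(\ell')\le\frac C{s(1+s\tau_j)}.$$

Set $p=u_{Q_jh}(e^a-1)$ and $q=u_{Q_jh}e^a$. The variance of $\int u_{Q_jh}R(P_{j,t}\Phi)\,d\nu$ equals

$$\iint p(\ell)p(\ell')\,k\,d\nu\,d\nu+\iint q(\ell)q(\ell')\,(e^k-1-k)\,d\nu\,d\nu.$$

We bound the first term using the operator norm and (10). For the second we use $|e^k-1-k|\le Ck^2$, Schur's test, and (8). The sum is at most

$$C|Q_jh|^2\Big(\frac{T^2}s+\frac{\tau_j}{s(1+s\tau_j)}\Big).$$

The square root of this expression has integral at most $CT|Q_jh|$ over $0<s<1$. Minkowski's inequality and (10) now bound (11) by $C\eta T^{3/2}$, which proves (7). ∎

## V. CURVED EDGES IN THE PLANE

Let $d=2$, $M\ge1$, and $0<\kappa\le1$. The class $\mathcal F(M,\kappa)$ consists of the images $0\le f\le M$ for which there is a closed *edge set* $\Gamma$ with the following properties for all $0<r\le1$.

- (a) $\Gamma$ can be covered by $M/r$ discs of radius $r$.
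- (b) $|f(x)-f(y)|\le M|x-y|$ whenever the segment $[x,y]$ misses $\Gamma$.
- (c) For $x\notin\Gamma$, the set $\{y:|y-x|\le r,\ |f(y)-f(x)|\le Mr\}$ has area at least $r^2/M$.
- (d) Every line meets the $r$-neighborhood of $\Gamma$ in a set of length at most $Mr^\kappa$.

Condition (c) excludes thin parts, and (d) excludes flat edges. A phantom made from finitely many ellipses, with boundaries that are disjoint or cross transversally, belongs to $\mathcal F(M,1/2)$ for some $M$.

**Theorem 1.** $\Delta_n(\mathcal F(M,\kappa))\le Cn^{-\kappa/65}$.

*Proof.* Let $\mathcal D_j$ be the half-open dyadic squares of side $2^{-j}$ in $[-1,1)^2$, and let $E_j$ denote averaging over them. At most $C2^j$ of these squares meet $\Gamma$, so $\|f-E_jf\|_{L^2}^2\le C2^{-j}$. Rounding the averages produces an $\epsilon$-net with logarithmic size at most $C\epsilon^{-4}\log(1/\epsilon)$. Lemma 1 therefore applies with $\epsilon=n^{-1/8}$ for large $n$.

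Fix $f_1$ in the class, with edge set $\Gamma_1$, and suppose that $g=f-f_1$ satisfies $\|Ag\|\le C\epsilon$. By (a) and (b), $\|g(\cdot+z)-g\|_{L^2}^2\le C|z|$, which implies $\int_{|\xi|>R}|\widehat g|^2\le C/R$. Using (5) for $|\xi|\le R=1/\epsilon$, we obtain $\|g\|_{L^2}^2\le C\epsilon$.

Choose $r=2^{-j_0}\asymp\epsilon^{1/4}$, and let $S$ be the union of the squares of $\mathcal D_{j_0}$ within distance $2r$ of $\Gamma_1$. Let $x\in[-1,1)^2$ lie outside $S\cup\Gamma$. By (c) for $f$ and (b) for $f_1$, we have $|g(y)-g(x)|\le2Mr$ on a set of area at least $r^2/M$. Thus

$$(12)\quad |g(x)|\le2Mr+\sqrt M\,\|g\|_{L^2}/r\le Cr.$$

Take $2^J\asymp n^2$ and write

$$E_Jg=E_{j_0}g+\sum_{j=j_0+1}^J(E_j-E_{j-1})g=\sum_{j=j_0}^J\sum_{Q\in\mathcal D_j}c_Q1_Q.$$

Put $w_Q=r^\kappa$ if $Q\subset S$, and $w_Q=1$ otherwise.

For $j>j_0$ we have $|c_Q|\le C2^{-j}$, except for the $O(2^j)$ squares whose parents meet $\Gamma\cup\Gamma_1$. For those squares, $|c_Q|\le C$ inside $S$, and $|c_Q|\le Cr$ outside $S$ by (12). At level $j_0$ we have $\sum c_Q^2\le\|g\|_{L^2}^2/r^2\le Cr^2$. It follows that, at every level,

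$$(13)\quad \sum_{Q\in\mathcal D_j}2^{-j}w_Qc_Q^2\le Cr^\kappa.$$

On the other hand, $A1_Q(\ell)=|\ell\cap Q|\le\sqrt2\,2^{-j}$, and (d) gives $|\ell\cap S|\le Cr^\kappa$. Hence

$$(14)\quad \sum_{Q\in\mathcal D_j}2^jw_Q^{-1}A1_Q(\ell)^2\le C\big(r^{-\kappa}|\ell\cap S|+1\big)\le C.$$

We apply Lemma 2 with $\varphi_Q=(CJ)^{-1/2}(2^j/w_Q)^{1/2}A1_Q$. These functions depend only on $f_1$ and are admissible by (14). By (13), the coefficient vector has norm at most $CJr^{\kappa/2}$. The remainder satisfies $\sqrt n\|A(g-E_Jg)\|\le Cn^{-1/2}$.

Since $r\asymp n^{-1/32}$, the local distance is at most $Cn^{-\kappa/64}\log^{7/2}n$. Lemma 1 completes the proof. ∎

## VI. FLAT EDGES

We now show that (d) cannot be dropped. A randomly corrugated flat edge is indistinguishable from a slightly blurred one. A fixed fraction of the evidence for that blur comes from a set of lines on which the expected count stays bounded.

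**Lemma 3.** *Let $d$ be 2 or 3, let $m\ge2$ be an integer, and let $\gamma_0\in C^m$. If $\partial B_{\gamma_0}$ contains an open piece of a hyperplane, then $\liminf_n\Delta_n(\mathcal B(\gamma_0,m,\delta))>0$ for every $\delta>0$.*

*Proof.* Choose orthonormal coordinates $(y,t)$ in which the body coincides with $\{t\le0\}$ near $[0,a]^{d-1}\times\{0\}$. Let $w=n^{-1/2}$, and divide $[0,a]^{d-1}$ into cubes of side $L\asymp n^{-1/(4m)}$.

Fix $\chi\in C_c^\infty((0,1)^{d-1})$ with $0\le\chi\le1$ and $\chi=1$ on $[0.1,0.9]^{d-1}$. Let $\chi_j$ be its rescaling to the $j$th cube. For signs $\varepsilon_j$, move the boundary to $t=w\sum_j\varepsilon_j\chi_j(y)$. Since $w/L^m\to0$, the resulting images $f_\varepsilon$ belong to the class for large $n$.

Let $f_0=1_{B_{\gamma_0}}$, and let $g_j^\pm$ be the indicator of $\{0<\pm t<w\chi_j(y)\}$. Almost everywhere,

$$f_\varepsilon=f_0+g+\sum_j\varepsilon_jk_j,\qquad g=\tfrac12\sum_j(g_j^+-g_j^-),\qquad k_j=\tfrac12(g_j^++g_j^-).$$

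Put $\lambda_0=\lambda_{f_0}$, $\bar\lambda=\lambda_0+Ag$, and $u_j=Ak_j$.

We first show that, in both models, the mixture over independent uniform signs is within $o(1)$ of the law with intensity $\bar\lambda$. We use the second-moment method [11]. Let $G_{jk}=n\int u_ju_k/\bar\lambda\,d\mu\ge0$. By (5) and (6), the row sums of $G$ are at most $CL^{d-1}\log n$. Hence

$$\sum_{j,k}G_{jk}^2\le CL^{d-1}\log^2n\to0.$$

In the Poisson model, the second moment of the likelihood ratio of the mixture is

$$E\exp(\varepsilon^{\mathsf T}G\varepsilon')\le\det(I-G^2)^{-1/2}\to1,$$

where $\varepsilon'$ is an independent copy of $\varepsilon$.

The same formula holds in the Gaussian model after the drift is replaced by $2\sqrt{\bar\lambda}+\sum_j\varepsilon_ju_j/\sqrt{\bar\lambda}$. Since $0\le u_j\le CL$, the mean square cost of this replacement is at most

$$Cn\,E\int\Big(\sum_j\varepsilon_ju_j\Big)^4d\mu\le CnL^2\Big\|\sum_ju_j\Big\|^2\le CL^2\log n\to0.$$

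Markov kernels commute with mixtures. It therefore suffices to show that $\Delta_n(\{\lambda_0,\bar\lambda\})$ stays away from zero.

The function $g$ is odd in $t$ and supported in $|t|\le w$. Its Fourier transform in $t$ is at most $Cw^2|\xi_d|$ and has squared $L^2$ norm at most $Cw$. Using $|\xi|\ge|\xi_d|$ in (5), we find that $n\|Ag\|^2\le C$.

Next consider the lines whose projections run near the main diagonal of $[0,a]^{d-1}$ and which stay in $0<t<w$ above that cube. They have measure at least $cw^2$, and $Ag\ge c$ on them. Thus $n\int(Ag)^4d\mu\ge c$.

For a two-point experiment $(P,Q)$, let $H_s=\int dP^s\,dQ^{1-s}$ and $\Pi=H_{1/4}H_{3/4}$. Markov kernels cannot decrease $H_s$. By Hölder's inequality, experiments at distance $\Delta$ therefore have values of $\Pi$ that differ by at most $C\Delta^{1/4}$. With $z=\frac12\log(\bar\lambda/\lambda_0)$, direct calculation gives

$$-\log\Pi_{\mathcal P}=2n\int\sqrt{\lambda_0\bar\lambda}\,\big(\cosh z-\cosh\tfrac z2\big)\,d\mu,$$

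$$-\log\Pi_{\mathcal G}=\tfrac32n\int\sqrt{\lambda_0\bar\lambda}\,(\cosh z-1)\,d\mu.$$

Both are at most $Cn\|Ag\|^2\le C$. Their difference is

$$n\int\sqrt{\lambda_0\bar\lambda}\,\big(\cosh\tfrac z2-1\big)^2d\mu\ge cn\int(Ag)^4d\mu\ge c.$$

Hence $|\Pi_{\mathcal P}-\Pi_{\mathcal G}|\ge c$, as required. ∎

Call a point of a $C^m$ plane curve *flat to order $m$* if the curve, written as a graph $t=G(y)$ over its tangent at that point, satisfies $G(y)=o(|y|^m)$. For $m=2$ this means that the curvature vanishes.

**Theorem 2.** *Let $d=2$, let $m\ge2$ be an integer, and let $\gamma_0\in C^m$. If no point of $\partial B_{\gamma_0}$ is flat to order $m$, then $\Delta_n(\mathcal B(\gamma_0,m,\delta))\to0$ for all sufficiently small $\delta$. Otherwise $\liminf_n\Delta_n(\mathcal B(\gamma_0,m,\delta))>0$ for every $\delta>0$.*

*Proof.* Suppose there is no such point. The boundary is covered by finitely many overlapping graphs, on each of which $|G'|\le1$ and $|G^{(k)}|\ge c$ for some $2\le k\le m$. These bounds hold uniformly on a small $C^m$ neighborhood.

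If $|F^{(k)}|\ge c$ on an interval, then $|\{|F|\le r\}|\le Cr^{1/k}$ [8]. Applied to $G$ minus an affine function, this verifies (d) with $\kappa=1/m$ for lines of slope at most 2. Steeper lines meet the $r$-neighborhood of the graph in length $O(r)$. Conditions (a)–(c) hold because the boundaries are uniformly $C^2$, so Theorem 1 applies.

Now suppose there is such a point. Take a smooth cutoff $\chi$ equal to 1 near zero. Then $(1-\chi(y/\epsilon))G(y)\to G(y)$ in $C^m$ as $\epsilon\to0$. Thus some $\gamma_1$ within $\delta/2$ of $\gamma_0$ has a straight segment in its boundary. Apply Lemma 3 to the subclass $\mathcal B(\gamma_1,m,\delta/2)$. ∎

## VII. SMOOTH SURFACES IN SPACE

In this section and the next, $d=3$, $\gamma_0$ is $C^\infty$, and both principal curvatures of $\partial B_{\gamma_0}$ are positive everywhere. Lemma 3 shows that some assumption excluding flat faces is needed, however large $m$ may be.

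**Theorem 3.** *If $m>3$ and $\delta$ is sufficiently small, then $\Delta_n(\mathcal B(\gamma_0,m,\delta))\le Cn^{-c}$ for some $c>0$.*

*Proof.* Let $w=n^{-m/(2m+2)}$. The radial functions have a uniform $w$-net of logarithmic size at most $Cw^{-2/m}=Cnw^2$ [13]. By (6), Lemma 1 applies with $\epsilon=w\log n$. We may thus fix $\gamma_1$ and assume that $g=1_{B_\gamma}-1_{B_{\gamma_1}}$ satisfies $\|Ag\|\le C\epsilon$.

*Distance between the surfaces.* Define

$$\phi(x)=\operatorname{dist}(x,\{g\ne1\})-\operatorname{dist}(x,\{g\ne-1\}).$$

This function is Lipschitz, and $g\phi=|\phi|$. On each ray, the middle third of the segment between the two surfaces has distance at least $c|\gamma-\gamma_1|$ from both. Therefore $\int|\phi|\ge c\|\gamma-\gamma_1\|_{L^2}^2$.

By symmetry we may restrict the next double integral to $|\phi(y)|\le|\phi(x)|$, which gives

$$\int|\xi||\widehat\phi|^2=c\iint\frac{|\phi(x)-\phi(y)|^2}{|x-y|^4}\le C\iint\frac{\min(|z|,|\phi(x)|)^2}{|z|^4}\,dz\,dx\le C\int|\phi|.$$

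Now (5) and the Cauchy–Schwarz inequality yield $\int|\phi|\le C\|Ag\|(\int|\phi|)^{1/2}$. Hence $\|\gamma-\gamma_1\|_{L^2}\le C\epsilon$.

Interpolating with $C^m\subset H^{m'}$, for any $1<m'<m$, gives $\|\gamma-\gamma_1\|_{H^1}\le C\epsilon^{1-1/m'}$. Because $m>3$, we have $(m-1)/(2m+2)>1/4$. Thus, for some small $a>0$, the function $e=(\gamma/\gamma_1)^2-1$ satisfies

$$(15)\quad \|e\|_{H^1(S^2)}\le Cn^{-1/4-a}.$$

*Expansion of the difference.* We use the coordinates $\omega=x/|x|$ and $t=|x|^2/\gamma_1(\omega)^2$, in which

$$g=1_{\{t\le1+e(\omega)\}}-1_{\{t\le1\}}.$$

For small $\delta$ we have $|e|<1/2$, and $t$ is a strongly convex function of $x$, uniformly in $\gamma_1$.

Fix a dyadic $h\asymp n^{-1/2-a}$. Let $H_I$ be the Haar functions on $[0,2)$ with values $\pm1$ and $|I|\ge h$. We include the constant function as one more term with $|I|=2$. The coefficients of $g$ are

$$g_I(\omega)=|I|^{-1}\int_1^{1+e(\omega)}H_I(t)\,dt.$$

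At a fixed level, $\sum_I|g_I|\le C|e|/|I|$, and $|\nabla g_I|\le|I|^{-1}|\nabla e|\,1_I(1+e)$ almost everywhere. Summing over levels gives

$$(16)\quad \sum_I|I|\,\|g_I\|_{H^1}^2\le Ch^{-1}\|e\|_{H^1}^2\le Cn^{-a}.$$

The remainder of the Haar expansion is bounded and supported where $|t-1-e|\le h$. By (6), its transform has norm at most $Ch\sqrt{\log n}$.

Next expand each $g_I$ in real orthonormal spherical harmonics $Y_k$, and discard the degrees above $n^2$. By (16), this adds an $L^2$ error of $O(n^{-2})$. With $w_k=\|Y_k\|_{H^1}$, the addition theorem gives $\sum_kY_k(\omega)^2/w_k^2\le C\log n$ for the retained harmonics.

*Integrals along a line.* Let $l_I$ be the length of the part of a line on which $t\in I$. Along the line, strong convexity gives $|t'|\ge c\sqrt{t-t_{\min}}$. For the $i$th interval of a given level, counted from the one containing $t_{\min}$, it follows that $l_I^2\le C|I|/i$. Hence $\sum_Il_I^2/|I|\le C\log^2n$. By Minkowski's inequality,

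$$\sum_{I,k}\frac{A(H_IY_k)(\ell)^2}{|I|\,w_k^2}\le C\log n\sum_I\frac{l_I^2}{|I|}\le C\log^3n.$$

We can therefore apply Lemma 2 with

$$\varphi_{I,k}=\frac{A(H_IY_k)}{C|I|^{1/2}w_k\log^{3/2}n}.$$

By (16) and the two remainder estimates, we may take $\eta=Cn^{-a/2}\log^{3/2}n$. Lemma 1 completes the proof. ∎

## VIII. ROUGHER SURFACES IN SPACE

When $m<3$, a small patch of the surface has more possible positions and slopes at a fine scale than there are photons on lines that graze it. The Poisson evidence about these alternatives then has a short description, and the Gaussian evidence does not. Related limits on Gaussian approximation appear in the work of Beck [2] and Zhai [22].

**Theorem 4.** *If $2\le m<3$, then $\Delta_n(\mathcal B(\gamma_0,m,\delta))\to1$ for every $\delta>0$.*

*Proof.* Set

$$L=n^{-1/(2m+2)},\qquad\tau=L^{(3-m)/7},\qquad w=\tau L^m,\qquad K=nwL^2.$$

Choose $\rho\asymp L/\tau^2$ with $1/\rho$ an integer, and put $h=\rho w$. Then

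$$(17)\quad \sqrt n\,wL=\tau,\qquad w\le\tau L^2,\qquad K\rho^3\asymp\tau^2,\qquad\rho\tau/L\asymp1/\tau.$$

Also $h\ge cn^{-1/2}$, and $nhL^2$ grows like a positive power of $n$.

*The images.* Near one boundary point, write the body as $\{x_3\ge q(y)\}$, where $cI\le\nabla^2q\le CI$ on a fixed disc. Put $t=x_3-q(y)$. In a smaller concentric disc choose $J\asymp L^{-2}$ points $y_j$ at mutual distances at least $4L$. When $j$ is understood, write $\bar y=(y-y_j)/L$.

Fix a smooth $0\le\chi\le1$, supported in the unit disc and equal to 1 for $|\bar y|\le1/2$. For $\theta=(\theta_0,\theta')\in[0,1)^3$ define

$$g_{j,\theta}=1_{\{t\ge w\chi(\bar y)(\theta_0+\theta'\cdot\bar y)\}}-1_{\{t\ge0\}}.$$

We take

$$f=1_{B_{\gamma_0}}+\sum_jg_{j,\theta_j},$$

with the $\theta_j$ independent and uniform. The boundary has been moved by $O(\tau)$ in $C^m$, so $f$ belongs to the class for large $n$. Let $\lambda_0$ be the unperturbed intensity.

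The function $g_{j,\theta}$ is supported in the *cell* $\{|\bar y|\le1,\ |t|\le3w\}$. Along a nonvertical line, $t$ is a strongly concave function of horizontal distance. Thus every line meets the layer $|t|\le3w$ in at most two segments, each of length $O(\sqrt w)=o(L)$. In particular, it meets at most two cells. Together with (6), this gives

$$(18)\quad |Ag_{j,\theta}|\le C\sqrt w,\qquad\sqrt n\,\|Ag_{j,\theta}\|\le C\tau\sqrt{\log n}.$$

*The decision problem.* Let $\psi$ take the values $1,-3,3,-1$ on the four quarters of $[0,1)$. It is orthogonal to quadratic polynomials. For $z\in\rho\mathbb Z^3\cap[0,1)^3$, let $\psi_z(\theta)=\psi((\theta_0-z_0)/\rho)$ on the cube $z+[0,\rho)^3$, and let $\psi_z=0$ elsewhere. We identify a vector $s=(s_z)$ with the function $s(\theta)=\sum_zs_z\psi_z(\theta)$.

We shall construct finite sets $\mathcal C_j$ of such vectors satisfying

$$(19)\quad \max_z|s_z|\le\log n\ \text{ for } s\in\mathcal C_j,\qquad\log|\mathcal C_j|\le CK\log n.$$

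The observer must choose $s_j\in\mathcal C_j$ for each $j$, and *succeeds* if

$$(20)\quad \sum_js_j(\theta_j)\ge c_1J\rho\tau,$$

where $c_1>0$ is a small constant.

*Poisson data.* Fix $j$ and $z$, and define

$$U=\rho^{-3}\int\psi_z(\theta)g_{j,\theta}\,d\theta,\qquad q_z(y)=q(y)+w(z_0+z'\cdot\bar y),\qquad\zeta=\frac{x_3-q_z(y)}h.$$

Where $|\bar y|\le1/100$, we have

$$U=\int_{[0,1)^3}\psi(\theta_0)\,1_{\{\theta_0+\theta'\cdot\bar y\le\zeta\}}\,d\theta.$$

In this region $U\ge0$ for $\zeta\le1/5$, and $U\ge1/20$ for $1/10\le\zeta\le1/5$.

Consider the lines tangent to a surface $x_3=q_z+t_0$, with $3h/20\le t_0\le h/5$, at a point where $|\bar y|\le1/200$. At horizontal distance $r$ from the point of contact,

$$t_0-(x_3-q_z)\asymp r^2\quad\text{and}\quad t\le Cw+Cwr/L-cr^2.$$

Such a line meets the layer $|t|\le3w$ only where $r\le C\sqrt w$. It therefore satisfies $AU\ge c\sqrt h$.

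For every $z$, these lines belong to the set $E_j$ of lines tangent to some surface $x_3=q+t_0$, with $|t_0|\le Cw$, at a point where $|\bar y|\le1$. The sets $E_j$ are disjoint, and lines in $E_j$ meet no cell other than the $j$th.

To measure these sets, describe a line by the direction and offset of its horizontal projection, its slope, and its intercept. In these coordinates $\mu$ has a density bounded above and below on the lines in question. Since $\nabla^2q_z=\nabla^2q\asymp I$, the map from point of contact, direction, and $t_0$ to these coordinates is uniformly bi-Lipschitz.

It follows that $\mu(E_j)\le CwL^2$. It also follows that the lines constructed for $z$ contain a set $E_{j,z}$ with $\mu(E_{j,z})\asymp hL^2$ that is a union of cubes from one fixed coordinate grid of mesh $1/n$. Set

$$s_{j,z}=\frac{N(E_{j,z})-n\int_{E_{j,z}}\lambda_0\,d\mu}{\sqrt{nhL^2}}.$$

Given the parameters, this variable has bounded variance, and by (18) it has bounded mean. The variables $s_j(\theta_j)$ are therefore independent with bounded second moments. Their means satisfy

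$$Es_j(\theta_j)=\sum_z\frac{\rho^3\,n\int_{E_{j,z}}AU\,d\mu}{\sqrt{nhL^2}}\ge c\sqrt n\,hL=c\rho\tau.$$

By (17), $\sqrt J\rho\tau\to\infty$. Chebyshev's inequality now gives (20) with probability tending to one.

By Bernstein's inequality, with probability tending to one we also have $|s_{j,z}|\le\log n$ and $N(E_j)\le CK$ for all $j$ and $z$. Let $\mathcal C_j$ consist of the vectors $s_j$ that can occur under these restrictions. Each is determined by the positions of at most $CK$ points among $O(n^4)$ grid cubes, so (19) holds. The Poisson observer thus succeeds with probability tending to one.

*Gaussian data.* Write $u_j=Ag_{j,\theta_j}$. By (17), (18), and the fact that a line meets at most two cells,

$$n\int\Big(\sum_ju_j\Big)^4d\mu\le CwJ\tau^2\log n\to0.$$

We may therefore replace the drift by $2\sqrt{\lambda_0}+\sum_ju_j/\sqrt{\lambda_0}$.

We give the observer instead the independent observations

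$$Y_j=v_{j,\theta_j}+W_j,\qquad v_{j,\theta}=\sqrt{2n/b}\,Ag_{j,\theta},$$

where $W_j$ is white noise on the lines that meet cell $j$. These data are at least as informative. Indeed, $\sqrt{b/(2\lambda_0)}\sum_jY_j$ has mean $\sqrt n\sum_ju_j/\sqrt{\lambda_0}$ and noise density at most 1, and the missing noise can be added independently.

Fix $j$ and omit it from the notation. Relative to pure noise, the likelihood ratio is

$$\Lambda_\theta=\exp\big(W(v_\theta)-\tfrac12\|v_\theta\|^2\big)=1+W(v_\theta)+R_\theta.$$

With $E_0$ denoting expectation under pure noise, Bayes' formula gives

$$(21)\quad E\max_{s\in\mathcal C}\big|E[s(\theta)\mid Y]\big|=E_0\max_{s\in\mathcal C}\Big|\int s(\theta)\Lambda_\theta\,d\theta\Big|.$$

The constant term contributes nothing, since $\int s=0$.

For $\theta$ in the cube with corner $z$, (6) gives $\|v_\theta-v_z\|\le C\rho\tau\sqrt{\log n}$. By the Hermite expansion and (18),

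$$E_0(R_\theta-R_z)^2=\sum_{k\ge2}\frac{\|v_\theta^{\otimes k}-v_z^{\otimes k}\|^2}{k!}\le C\rho^2\tau^4\log^2n.$$

Each $s\in\mathcal C$ has mean zero on every cube and is bounded by $3\log n$. Thus $R$ contributes at most $C\rho\tau^2\log^2n$ to (21).

The linear term is centered Gaussian with variance $(2n/b)\|AF\|^2$, where $F=\int s(\theta)g_\theta\,d\theta$. For fixed $y$, the Fourier transform of $F$ in $x_3$ has modulus

$$\frac{\big|\widehat s\big(w\chi(\bar y)\xi_3\,(1,\bar y)\big)\big|}{2\pi|\xi_3|}.$$

We use $|\xi|\ge|\xi_3|$ in (5), apply Plancherel's theorem in $y$, and substitute first $\eta=w\chi(\bar y)\xi_3$ and then $\eta'=\eta\bar y$. This gives

$$\|AF\|^2\le Cw^2L^2\int_{|\bar y|\le1}\!\int\frac{|\widehat s(\eta,\eta\bar y)|^2}{|\eta|^3}\,d\eta\,d\bar y\le Cw^2L^2\iint\frac{|\widehat s(\eta,\eta')|^2}{|\eta|^5}\,d\eta\,d\eta'.$$

Because $\psi$ has three vanishing moments, $s$ is the third $\theta_0$-derivative of a function with $L^2$ norm at most $C\rho^3\|s\|_{L^2}$. By Hölder's inequality, the last integral is at most $C\rho^5\log^2n$.

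The variance is thus at most $C\tau^2\rho^5\log^2n$. By (17), (19), and the bound for a maximum of Gaussian variables, the linear term contributes to (21) at most

$$C\tau\rho^{5/2}\log n\,\sqrt{K\log n}\le C\rho\tau^2\log^{3/2}n.$$

Now consider any rule for choosing the $s_j$. Given the data and any auxiliary randomization, the $\theta_j$ are independent. The conditional standard deviation of $\sum_js_j(\theta_j)$ is at most $3\sqrt J\log n$. By (21), the expected absolute value of its conditional mean is at most $CJ\rho\tau^2\log^2n$. Both quantities are $o(J\rho\tau)$ by (17), so (20) has probability $o(1)$, uniformly over all rules.

A kernel that converted Gaussian data into Poisson data with error $\epsilon$ would give a Gaussian rule with success probability at least $1-\epsilon-o(1)$. Hence $\Delta_n\to1$. ∎

Theorems 1 and 3 justify the white-noise model (4) for the classes of images they cover. Theorems 2 and 4 show that on other natural classes, results must be transferred to count data individually, although they do not imply that estimation rates differ. We have not settled the endpoint $m=3$ in space or the case of zero background, and we have not optimized the rates of convergence.
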